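# What Wasserstein Probability Flows Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wasserstein Probability Flow method of Anderson and Keehan estimates a changing distribution by maximum likelihood, with a Wasserstein penalty on each change. We determine the limit of its terminal estimate. If the data come from a slowly drifting mixture of parts of different dimensions, and the penalty grows to infinity no faster than the history, then the estimate converges to the true distribution with each $k$-dimensional part reweighted by $1/(k+1)$. The method is therefore consistent for densities, but it doubles the odds of an atom against a continuous component on the line. For larger penalties we find the growth rate at which each of these factors disappears. We also show that, for drifting densities in any dimension, every deterministic choice of penalty gives a worst-case error polynomially larger than that of a rolling window. For a mixture of moving atoms the comparison is reversed.

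## 1 Introduction

When data come from a slowly changing distribution, decisions need an estimate of that distribution as it is now. The standard estimates weight each observation according to its age. Anderson and Keehan [3] let the positions of the observations influence the weights as well. Given observations $\xi_1,\dots,\xi_T$, their *Wasserstein Probability Flow* (WPF) method solves

$$
\underset{P_1,\dots,P_T}{\text{maximize}}\quad \sum_{t=1}^T\log P_t(\{\xi_t\})-\lambda\sum_{t=1}^{T-1}W(P_t,P_{t+1}) \tag{WPF}
$$

and reports the terminal distribution $\widehat P_T$. They reduce this to a network-flow problem, bound the mass of each component of the flow, and report good performance on several data sets. They do not determine what $\widehat P_T$ converges to, and we know of no such result, even for independent and identically distributed (i.i.d.) observations. The usual argument for a penalised likelihood compares the maximizer with the truth. It is unavailable here, because a continuous true distribution has objective value $-\infty$.

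More is known about other estimators. Mazzetto and Upfal [13] find minimax rates for density estimation under drift. Keehan, Anderson and Wiesemann [11] give Wasserstein bounds for empirical distributions weighted by age. Transport-regularized estimators are known to be consistent in trajectory inference [12, 15], but those estimators use entropic regularization and smoothing, which WPF does not.

The answer for WPF depends on dimension, as a heuristic calculation suggests. Suppose that a $k$-dimensional region receives mass $M$, divided among $K$ moving atoms. Each observation in the region earns $\log(M/K)$ and requires one atom to travel a distance of order $K^{-1/k}$. The best $K$ has order $(\lambda M)^{k/(k+1)}$, and the net contribution of the observation is then $(k+1)^{-1}\log M$ plus a constant. So, in the competition for mass, the observation counts as only $1/(k+1)$ of an observation.

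Our proof uses subadditivity and approximation by cubes. These ideas come from random Euclidean optimization [5] and from Zador's theorem in quantization [10], which has a version for rectifiable measures [4]. Large random flow problems have also been studied in [2, 9]. Here we need to identify the optimizer in its very last period, and for this we use a gluing argument based on time reversal.

The contributions are as follows.

(i) We find the limit of $\widehat P_T$ for every compactly supported mixture of rectifiable measures, allowing slow drift and an arbitrary distant past (Theorem 1). The $k$-dimensional part is reweighted by $1/(k+1)$ when $1\ll\lambda\ll T^{1+1/k}$, and by $1$ when $\lambda\gg T^{1+1/k}$.

(ii) We deduce that WPF is uniformly consistent for regular drifting densities, and that adding a little noise makes it uniformly consistent for all drifting distributions on a compact set (Corollary 1).

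(iii) We prove that WPF is polynomially slower than a rolling window when the weights of two modes drift (Theorem 2). For moving atoms it can be polynomially faster than every weighting by age (Proposition 5).

Section 2 sets out the model and Section 3 gives a dual formulation. Section 4 analyses blocks of consecutive periods, and Section 5 deduces the limit of the terminal distribution. Section 6 contains the comparisons, and Section 7 is a discussion.

## 2 Model

Let $\Xi\subset\mathbb R^m$ be compact, let $d$ be the metric of any norm, and let $W$ be the first-order Wasserstein distance on the set $\mathfrak P(\Xi)$ of distributions. By rescaling $d$ and $\lambda>0$ we assume that $\Xi$ has diameter at most $1$. We write $\mathbb 1_x$ for the point mass at $x$. The estimate $\widehat P_T$ may come from any measurable choice of optimal solution to (WPF).

An event holds *with high probability* if its probability tends to $1$. The positive constants $c$ and $C$ may change from line to line. We use the gluing lemma and Kantorovich–Rubinstein duality [14], and the inequalities of Efron–Stein, Hoeffding and McDiarmid [6].

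A finite measure is *$k$-rectifiable* if it is concentrated on countably many $k$-dimensional $C^1$ submanifolds and is absolutely continuous with respect to $k$-dimensional Hausdorff measure. For $k=0$ this means purely atomic, and for $k=m$ it means having a density. We consider distributions

$$
\nu=\nu^0+\nu^1+\dots+\nu^m\in\mathfrak P(\Xi),\qquad \nu^k\ \text{is $k$-rectifiable}. \tag{1}
$$

The supports may overlap, and the densities need no regularity.

Until Section 6, we let $T\to\infty$ and $\lambda=\lambda_T\to\infty$, and the law of the data may depend on $T$. Set $\theta_0=1$. For each $k\ge1$ with $\nu^k\neq0$, we assume that one of the following two cases holds, and set

$$
\theta_k=\begin{cases}1/(k+1)&\text{if }\lambda/T^{1+1/k}\to0,\\ 1&\text{if }\lambda/T^{1+1/k}\to\infty.\end{cases} \tag{2}
$$

If $\lambda=O(T)$, the first case holds for every $k$. The *reweighted distribution* is

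$$
\nu^\star=\frac1Z\sum_k\theta_k\nu^k,\qquad Z=\sum_k\theta_k\nu^k(\Xi).
$$

We call the observations *locally stationary at $\nu$* if the following holds for every fixed $L$. On the window of periods $t$ with $T-t\le L\lambda$, they can be coupled with i.i.d. variables $\zeta_t\sim\nu$ so that

$$
d(\xi_t,\zeta_t)\le\omega_T,\qquad |d(\xi_s,\xi_t)-d(\zeta_s,\zeta_t)|\le\omega_T\Big(d(\zeta_s,\zeta_t)+\frac{|s-t|}{\lambda}\Big) \tag{3}
$$

for all $s,t$ outside a random exceptional set of size $o_P(\min\{T,\lambda\})$. Here $\omega_T\to0$ is deterministic. Nothing is assumed about earlier observations.

**Example 1.** An i.i.d. sample is locally stationary. So are independent observations $\xi_t\sim\nu_t$ if $\nu_t\to\nu$ in total variation uniformly on each window, by maximal coupling.

For a third case, let $\nu_T=\nu$ be a finite mixture of modes with disjoint compact supports. In each period let each mode be translated, and its weight changed, by at most $\delta$, where $\lambda\delta\to0$. Coupling the labels of independent observations and undoing the translations gives (3). The distortion is at most $\delta|s-t|$ within a mode and at most $2L\lambda\delta$ between modes. ∎

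## 3 Price Reformulation

For a set $S$ of periods, let $J_S$ be the objective of (WPF) for the subsequence $(\xi_t)_{t\in S}$, and let $V(S)$ be its maximum. A *path* is a nonempty subset $\gamma\subseteq S$, traversed in time order. It has length $D(\gamma)$ and final observation $\xi_\gamma$. A *path flow* is a probability distribution on paths. We write $p_t$ for the probability that the path contains $t$, and call a path *used* if it has positive probability.

Given a positive function $A$ on $\mathbb R^m$, which we call a *budget*, define

$$
G(S;A)=\min\Big\{-\sum_{t\in S}\log w_t:\ w>0,\ \ w(\gamma)\le A(\xi_\gamma)+\lambda D(\gamma)\text{ for all paths }\gamma\Big\}, \tag{4}
$$

where $w(\gamma)=\sum_{t\in\gamma}w_t$. We call the $w_t$ *prices*, and set $V=G=0$ on the empty set. Up to normalization, $G$ is the entropy of a convex corner in the sense of [7]. It is convex in $A$.

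We start from the optimality conditions in [3, Lemma 2]. A path flow maximizes $\sum_t\log p_t-\lambda\,\mathbb E D(\gamma)$ if and only if there is a constant $\mu$ such that the prices $w_t=1/p_t$ satisfy

$$
w(\gamma)-\lambda D(\gamma)\le\mu\quad\text{for all paths, with equality for used paths.} \tag{5}
$$

Singleton paths show that $\mu>0$.

**Lemma 1.** *Let $S$ be nonempty.*

*(a) If $A$ is $\lambda$-Lipschitz, every feasible $P$ satisfies $J_S(P)\le G(S;A)-|S|+\int A\,dP_{\max S}$.*

*(b) We have $V(S)=\min_{\mu>0}\{G(S;\mu)+\mu\}-|S|$.*

*(c) Suppose a path flow satisfies (5). Then the terminal distribution of every maximizer of $J_S$ is the law of $\xi_\gamma$ under a path flow that satisfies (5) with the same $p$ and $\mu$.*

*Proof.* Glue optimal couplings to obtain a random trajectory $(Y_t)_{t\in S}$ with marginals $P_t$. Its length $\Lambda$ has mean equal to the sum of the Wasserstein distances in $J_S$. Put $\gamma=\{t:Y_t=\xi_t\}$. If $w$ is feasible in (4), then

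$$
w(\gamma)\le A(Y_{\max S})+\lambda\Lambda. \tag{6}
$$

For nonempty $\gamma$ this follows from the triangle inequality and the Lipschitz property, and otherwise it is trivial. Taking expectations and using $\log p\le wp-1-\log w$ proves (a).

Now take a flow satisfying (5). Averaging the equality in (5) gives $|S|-\lambda\,\mathbb ED(\gamma)=\mu$. Moving mass along the paths therefore gives a feasible solution with value at least $-\sum\log w_t+\mu-|S|$. Together with (a), this proves (b).

For any maximizer, the inequalities used in (a), with this $w$ and $A=\mu$, must be equalities. Thus $P_t(\{\xi_t\})=1/w_t$, and $w(\gamma)=\mu+\lambda\Lambda$ almost surely. It follows that $\gamma$ is nonempty, attains equality in (5), and has $D(\gamma)=\Lambda$. In particular $Y_{\max S}=\xi_\gamma$, which proves (c). ∎

Rescaling prices gives a *ratio rule*: if each right-hand side in (4) changes by a factor in $[e^{-\eta},e^\eta]$, then $G$ changes by at most $\eta|S|$. The next result controls the effect of splitting the observations.

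**Lemma 2.** *Let $S_1,\dots,S_K$ be any partition of $S$, and put $H=\sum_j|S_j|\log(|S|/|S_j|)\le|S|\log K$. If $A$ is $\lambda$-Lipschitz, then*

$$
0\le G(S;A)-\sum_jG(S_j;A)\le H,\qquad \Big|V(S)-\sum_jV(S_j)\Big|\le H.
$$

*Proof.* Restricting prices gives the first inequality. Put $\alpha_j=|S_j|/|S|$. If $w^j$ is feasible on $S_j$, then $w^j(\gamma\cap S_j)\le A(\xi_\gamma)+\lambda D(\gamma)$ for every path in $S$. Hence the prices $\alpha_jw^j$ together are feasible on $S$, giving the second inequality.

The same construction combines constant budgets $\mu_j$ into the budget $\sum\alpha_j\mu_j\le\sum\mu_j$. By Lemma 1(b), $V(S)\le\sum V(S_j)+H$. Conversely, restriction and the ratio rule give $G(S;\mu)\ge\sum G(S_j;\alpha_j\mu)-H$, so $V(S)\ge\sum V(S_j)-H$. ∎

We will use two cases. Splitting off one observation gives $H\le1+\log|S|$. Splitting off at most $\eta\tau$ observations, where $|S|\le\tau$ and $\eta\le1$, gives

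$$
H\le\tau\eta\,(1+\log(1/\eta)). \tag{7}
$$

## 4 Analysis of Blocks

### 4.1 Uniform Observations on a Cube

We first find how $G$ depends on a constant budget. This is where the factor $1/(k+1)$ arises.

**Proposition 1.** *Fix $k\ge1$ and a norm on $\mathbb R^k$, and put $\theta=1/(k+1)$. There are constants $C$ and $\kappa$, and a function $h$ on $(0,\infty)^2$, such that*

$$
h(\sigma,R)\le\log(1+1/\sigma)+C,\qquad |h(\sigma,R)-\kappa|\le C\sigma/R+o(1), \tag{8}
$$

*where the last term depends only on $\sigma$ and vanishes as $\sigma\to\infty$, and such that the following holds. Let $S$ index $N\ge1$ i.i.d. uniform points in a cube of side $\ell$, let $A>0$ be constant, and put $R=(N\lambda\ell/A)^\theta$ and $\sigma=N/R^k$. Then*

$$
\mathbb E\,\big|G(S;A)-Nh(\sigma,R)-N\log(\sigma/A)\big|\le C\sqrt N\log(2N). \tag{9}
$$

*Here $\sigma/R=A/(\lambda\ell)$ and $\sigma/A=(N/A)^\theta(\lambda\ell)^{\theta-1}$.*

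*Proof.* Take a Poisson process of unit intensity on $[0,\sigma]\times[0,R]^k$, with the first coordinate as time. Let $\sigma R^kh(\sigma,R)$ be the expected value of (4) for these points, with budget $\sigma$ and penalty $1$. If there are $N'$ points, the prices $\sigma/N'$ are feasible, and all feasible prices are at most $\sigma$. Thus $\sum|\log w_t|$ is integrable at the optimum. Size-biasing the Poisson variable and applying Jensen's inequality gives

$$
h(\sigma,1)\le\mathbb E\log\big((N'+1)/\sigma\big)\le\log(1+1/\sigma). \tag{10}
$$

Next extend the process to $[0,\sigma]\times\mathbb R^k$. Divide space by a uniformly shifted grid of mesh $R$, and use the optimal prices in each cell. Averaged over the shift, a path $\gamma$ changes cell at most $CD(\gamma)/R$ times. Each run within a cell uses at most one budget. So the prices $\bar w$ obtained by averaging over the shift satisfy

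$$
\bar w(\gamma)\le\sigma+(1+C\sigma/R)D(\gamma).
$$

Divide them by $1+C\sigma/R$ and restrict them to a cube of any side $R'$. Jensen's inequality and stationarity give

$$
h(\sigma,R')\le h(\sigma,R)+\log(1+C\sigma/R). \tag{11}
$$

Hence $h(\sigma)=\lim_{R\to\infty}h(\sigma,R)$ exists, and $|h(\sigma,R)-h(\sigma)|\le C\sigma/R$.

Prices for successive time intervals can be concatenated if their budgets are added. Therefore $\sigma h(\sigma,R)$ and $\sigma h(\sigma)$ are subadditive in $\sigma$. For $\sigma\le1$, the first bound in (8) follows from (10) and (11). For $\sigma>1$, it follows from $h(\sigma,R)\le h(\sigma/\lceil\sigma\rceil,R)$.

For a lower bound, take $R$ to be an integer. The path through all $N'$ points in one unit spatial cell gives $\sum w_t\le\sigma+CN'$ in that cell. Since $-\log w\ge-w$, we obtain $h(\sigma)\ge-1-C$. The subadditive function $\sigma h(\sigma)$ is bounded above on bounded intervals, so Fekete's lemma gives a finite limit $\kappa$ for $h(\sigma)$. This proves (8).

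Finally, $G(S;A)+|S|\log A$ is unchanged when all right-hand sides in (4) are multiplied by one constant. After dilating the cube to side $R$, it equals the corresponding quantity for budget $\sigma$ and penalty $1$. For a Poisson number of points with mean $\sigma R^k=N$, its expectation is therefore $Nh(\sigma,R)+N\log\sigma$. By Lemma 2, inserting a point changes it by at most $1+\log(|S|+1)$. Coupling the Poisson sample with the sample of size $N$, and applying the Efron–Stein inequality to the latter, proves (9). ∎

### 4.2 Short Blocks

From here until the end of the proof of Theorem 1, assume (1), (2) and local stationarity. A *block* is a deterministic interval of periods, contained in the window for some fixed $L$, whose length is at least a fixed positive multiple of $\min\{T,\lambda\}$.

Changing a small fraction of the observations can have a large effect on $G$, because the prices can range over powers of $\lambda$. We therefore work with the difference between two budgets, in which this effect cancels.

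**Proposition 2.** *Let $a$ be a positive Lipschitz function on $\Xi$, and let $\eta_0>0$. There is an $\varepsilon>0$ such that, for every block $I$ of length $\tau\le\varepsilon\lambda$, with high probability*

$$
\Big|G(I;\tau a)-G(I;\tau)+\tau Z\int\log a\,d\nu^\star\Big|\le\eta_0\tau.
$$

*Proof.* Extend $a$ to $\mathbb R^m$ with the same bounds and Lipschitz constant. Take $\varepsilon$ small enough that $\tau a$ is $\lambda$-Lipschitz, and write $\Delta(S)=G(S;\tau a)-G(S;\tau)$.

The ratio rule gives $|\Delta(S)|\le|S|\,\|\log a\|_\infty$. By Lemma 2 and (7), deleting or replacing at most $\eta\tau$ observations, for small $\eta$, changes $\Delta(I)$ by

$$
O\big(\tau\eta\log(1/\eta)\big), \tag{12}
$$

with a constant depending only on $a$. Outside the exceptional set in (3), replacing $\xi$ by $\zeta$ changes each right-hand side in (4) by a factor $1+O(\omega_T)$. At a cost of $o_P(\tau)$, we may therefore assume that the observations are i.i.d. from $\nu$.

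*Approximation by cubes.* For any $\eta>0$ there is a finite mixture $\nu'=\sum_iq_i\nu'_i$, with all $q_i>0$, that has the following properties.

- Each $\nu_i'$ is the image of the uniform distribution on a closed cube in a normed space of dimension $k_i$, under a map that changes distances by factors in $[e^{-\eta},e^\eta]$. A cube of dimension $0$ is a point.
- The supports $E_i$ of the $\nu_i'$ are disjoint, and $\log a$ varies by at most $\eta$ on each.
- Only dimensions with $\nu^k\ne0$ occur, and $\sum_k\|\nu^k-\sum_{i:k_i=k}q_i\nu_i'\|\le\eta$ in total variation norm.

To construct it, note that the $\nu^k$ are mutually singular. By inner regularity, all but an arbitrarily small mass lies in finitely many disjoint compact sets, each of which is an atom or carries a part of one $\nu^k$ within one $C^1$ chart $\Phi$. In a chart this part has an integrable density. Approximate the density in $L^1$ by its averages over a fine grid, shrink the cubes slightly, and normalize. For a fine enough grid, the images arising from different compact sets are disjoint. On a cube with centre $x$, use the norm $v\mapsto\|\Phi'(x)v\|$. Continuity of $\Phi'$ gives the distortion bound.

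By maximal coupling and (12), we may now assume that the observations are i.i.d. from $\nu'$. Let $S_i$ index those in $E_i$, so that $|S_i|/\tau\to q_i$ in probability.

Decrease $\varepsilon$ until $\lambda\,d(E_i,E_j)$ exceeds both budgets whenever $i\ne j$. Then $G$ is exactly additive over the $S_i$. Indeed, a path splits into runs within the $E_i$, and the budget of each run except the last is covered by the cost of the following jump. By the ratio rule, at a cost of $O(\eta\tau)$ we may replace each $E_i$ by its cube and $a$ by a constant $a_i$ on that cube.

*The contribution of each cube.* It remains to show that

$$
\Delta(S_i)/|S_i|=-\theta_{k_i}\log a_i+O(\varepsilon)+o_P(1), \tag{13}
$$

where the constant may depend on $\nu'$. Write $k=k_i$ and $N=|S_i|$, and let $A$ be $\tau$ or $\tau a_i$.

If $k=0$, all the points coincide and $G(S_i;A)=N\log(N/A)$.

If the first case of (2) holds, then $\tau^{k+1}/\lambda^k\to\infty$, because $\tau$ has the order of $\min\{T,\lambda\}$. Apply Proposition 1 conditionally on $N$. We have $\sigma\to\infty$ and $\sigma/R=O(\varepsilon)$, so (8) and (9) give (13).

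If the second case holds, a given point has another within distance $\tau\max\{1,a_i\}/\lambda$ with probability $O(\tau^{k+1}/\lambda^k)\to0$. Delete all such points, using (12). On those that remain, the prices $w_t=A$ are feasible and hence optimal. This again gives (13).

Summing (13), and choosing first $\eta$ and then $\varepsilon$ small enough, proves the result. ∎

Varying the budget now identifies the endpoints of any nearly optimal solution.

**Proposition 3.** *For every $\eta\in(0,1)$ there are $\beta,\varepsilon\in(0,1)$ with the following property. For every block $I$ of length $\tau\le\varepsilon\lambda$, with high probability, all $P$ with $J_I(P)\ge V(I)-\beta\tau$ satisfy*

$$
W(P_{\min I},\nu^\star)\le\eta\qquad\text{and}\qquad W(P_{\max I},\nu^\star)\le\eta.
$$

*Proof.* By duality and compactness, there is a finite set $\mathcal F$ of $1$-Lipschitz functions, bounded in absolute value by $1$, such that

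$$
W(P,\nu^\star)\le\eta/2+\max_{\varphi\in\mathcal F}\int\varphi\,d(\nu^\star-P)\qquad\text{for all }P\in\mathfrak P(\Xi).
$$

Include the constants $\pm1$ in $\mathcal F$. Put $s=\eta/6$, $\beta=Zs^2/3$, and

$$
g(\psi)=\big(G(I;\tau Z(1+\psi))-G(I;\tau Z)\big)/\tau.
$$

By Proposition 2, for small enough $\varepsilon$, with high probability

$$
\Big|g(s\varphi)+Z\int\log(1+s\varphi)\,d\nu^\star\Big|\le\beta\qquad\text{for all }\varphi\in\mathcal F. \tag{14}
$$

For real $x>-1$, the function $f(x)=g(x)+Zx$ is convex and $f(0)=0$. Since $x^2/3\le x-\log(1+x)\le x^2$ for $|x|\le1/2$, (14) gives $0\le f(\pm s)\le4\beta$. Convexity then gives $f\ge0$ outside $[-s,s]$, and $f(x)\ge-f(-x)\ge-4\beta$ inside. By Lemma 1(b),

$$
V(I)\ge G(I;\tau Z)+\tau Z-\tau-4\beta\tau.
$$

Apply Lemma 1(a) with the budget $\tau Z(1+s\varphi)$. If $J_I(P)\ge V(I)-\beta\tau$, then

$$
-5\beta\le g(s\varphi)+Zs\int\varphi\,dP_{\max I}\le4\beta-Zs\int\varphi\,d(\nu^\star-P_{\max I}).
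$$

The last integral is therefore at most $9\beta/(Zs)=\eta/2$, which proves the bound at $\max I$. Condition (3), and hence Proposition 2, is unaffected by reversing time within $I$. This proves the bound at $\min I$. ∎

### 4.3 Joining Blocks

An optimal solution for the whole history need not be optimal on a block. Joining separate block solutions could cost order $\lambda$, which exceeds the tolerance in Proposition 3. The next result shows that they can be joined at a much smaller cost.

**Proposition 4.** *Let $I_1,\dots,I_K$ be adjacent blocks with union $I$, where $K$ is fixed and each $|I_j|/\lambda$ tends to the same positive limit. Then*

$$
0\le\sum_jV(I_j)-V(I)=o_P(\lambda).
$$

*Proof.* The lower bound follows by restriction. For $S\subseteq I$, put $E(S)=\sum_jV(S\cap I_j)-V(S)$. Lemma 2 gives $|E(S)|\le|S|\log K$. With (7), it also gives $E(I)=E(S)+E(I\setminus S)+o(\lambda)$ when $|S|=o(\lambda)$. So deleting $o_P(\lambda)$ periods changes $E(I)$ by $o_P(\lambda)$.

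Outside the exceptional set, (3) changes each path cost $\lambda D(\gamma)$ by at most $\omega_T(\lambda D(\gamma)+|I|)$. By Lemma 1(b) and rescaling prices, each value $V$ then changes by $O(\omega_T|I|)$. We may therefore assume that the observations are i.i.d. and that the blocks have equal length $\tau$.

For $\alpha,\alpha'\in\mathfrak P(\Xi)$, define

$$
V_j(\alpha,\alpha')=\sup_P\big\{J_{I_j}(P)-\lambda W(\alpha,P_{\min I_j})-\lambda W(P_{\max I_j},\alpha')\big\}.
$$

Suppose one observation is changed to $x$. Replacing every $P_t$ by $(1-1/\tau)P_t+\mathbb 1_x/\tau$ shows that $V_j$ falls by at most $1+\log\tau+2\lambda/\tau$. By the Efron–Stein inequality, its variance is $O(\tau\log^2\tau)=o(\lambda^2)$. Also, $V_j/\lambda$ is $1$-Lipschitz in each argument, and $\mathfrak P(\Xi)$ is compact. Using a finite net, we obtain

$$
\sup_{\alpha,\alpha'}|V_j(\alpha,\alpha')-v(\alpha,\alpha')|=o_P(\lambda),\qquad\text{where } v=\mathbb EV_j.
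$$

The function $v$ does not depend on $j$. It is concave, since the expression being maximized is jointly concave in $(P,\alpha,\alpha')$. It is symmetric, since reversing an i.i.d. sequence preserves its law. Thus $v$ attains its maximum at a point $(\alpha^\star,\alpha^\star)$ of the diagonal. Joining block solutions through $\alpha^\star$ and using the triangle inequality gives

$$
V(I)\ge\sum_jV_j(\alpha^\star,\alpha^\star)=K\max v+o_P(\lambda)=\sum_jV(I_j)+o_P(\lambda),
$$

where the last step uses $V(I_j)=\sup V_j$. ∎

## 5 The Terminal Distribution

We can now prove the main result. For a long history we use Proposition 3 twice: first to find a recent period in which the estimate is very close to $\nu^\star$, and then to carry this forward to period $T$.

**Theorem 1.** *Let $\nu$ have the form (1), let $\lambda\to\infty$ satisfy (2), and let the observations be locally stationary at $\nu$. Then*

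$$
W(\widehat P_T,\nu^\star)\to0\quad\text{in probability}.
$$

*In particular, if $\lambda=O(T)$, the limit is proportional to $\sum_k\nu^k/(k+1)$, and it equals $\nu$ if and only if exactly one $\nu^k$ is nonzero.*

*Proof.* By passing to subsequences, assume that $T/\lambda$ has a limit in $[0,\infty]$. Define the *loss* of a solution $P$ on an interval $I$ to be $V(I)-J_I(P)\ge0$. For blocks as in Proposition 4 we have $J_I\le\sum J_{I_j}$. Hence, uniformly in $P$,

$$
\sum_j(\text{loss on }I_j)\le(\text{loss on }I)+o_P(\lambda). \tag{15}
$$

This remains true if some adjacent $I_j$ are merged, since $V$ is subadditive over adjacent intervals.

If $T/\lambda\to0$, apply Proposition 3 to the whole history. If the limit is positive and finite, divide the history into a large fixed number of blocks of nearly equal length. By (15), the loss of $\widehat P$ on the last block is $o_P(\lambda)$, so Proposition 3 applies again.

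Suppose now that $T/\lambda\to\infty$. Fix $\eta\in(0,1)$, and take $\beta,\varepsilon$ from Proposition 3. Put $\eta'=\beta\varepsilon/4$, and take the corresponding $\beta',\varepsilon'$. Decrease $\varepsilon'$ so that $K'=\varepsilon/\varepsilon'$ is an integer, and put $K=K'+\lceil4/(\beta'\varepsilon')\rceil$. Working backwards from $T$, form blocks $I_1,\dots,I_K$ of length $\lfloor\varepsilon'\lambda\rfloor$. Let $U_j=I_1\cup\dots\cup I_j$, let $t_j$ be its first period, and let $P^j$ maximize $J_{U_j}$.

Replacing $\widehat P$ by $P^j$ on $U_j$ cannot improve the full objective. Therefore

$$
V(U_j)-J_{U_j}(\widehat P)\le\lambda W(\widehat P_{t_j},P^j_{t_j}). \tag{16}
$$

In particular, the loss of $\widehat P$ on $U_K$ is at most $\lambda$. By (15), with high probability there is a $j$ with $K'<j\le K$ such that its loss on $I_j$ is at most $2\lambda/(K-K')\le\beta'|I_j|$. Also by (15), the loss of $P^j$ on $I_j$ is $o_P(\lambda)$.

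Proposition 3 holds simultaneously for these finitely many blocks. It places both $\widehat P_{t_j}$ and $P^j_{t_j}$ within $\eta'$ of $\nu^\star$. Thus (16) improves the bound on the loss of $\widehat P$ on $U_j$ to $2\eta'\lambda=\beta\varepsilon\lambda/2$.

By the merged form of (15), the loss of $\widehat P$ on $U_{K'}$ is at most $\beta\varepsilon\lambda/2+o_P(\lambda)$. This is at most $\beta|U_{K'}|$ with high probability. Since $|U_{K'}|\le\varepsilon\lambda$, Proposition 3 gives $W(\widehat P_T,\nu^\star)\le\eta$.

The last assertion follows because the $\nu^k$ are mutually singular. ∎

**Example 2.** Suppose that demands are i.i.d., equal to zero with probability $q$ and otherwise uniform on $[0,1]$. Whenever $1\ll\lambda\ll T^2$, the limit of $\widehat P_T$ has an atom of size $2q/(1+q)$ at zero.

Take $q=0.7$ and the newsvendor costs used in [3], namely $4$ for underage and $1$ for overage. The optimal order is the $0.8$-quantile, which is $1/3$, and its expected cost is $31/60$. The limiting atom is $14/17>0.8$, so the WPF order tends to zero. Its expected cost tends to $3/5$, about $16\%$ above the optimum. ∎

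We say that observations have *drift $\delta$* if they are independent, with laws $\nu_t$ satisfying $W(\nu_t,\nu_{t+1})\le\delta$.

**Corollary 1.** *Suppose that $\lambda\to\infty$, $\lambda=O(T)$ and $\lambda\delta\to0$.*

*(a) Let $\mathcal K\subset\mathfrak P(\Xi)$ be compact in total variation, with each member rectifiable of a single dimension. Then $\mathbb EW(\widehat P_T,\nu_T)\to0$, uniformly over sequences in $\mathcal K$ with drift $\delta$.*

*(b) Suppose that independent noise, uniform on a ball of radius $\rho$, is added to the observations before solving (WPF). Then $\limsup_T\sup\mathbb EW(\widehat P_T,\nu_T)\le\rho$, where the supremum is over all sequences in $\mathfrak P(\Xi)$ with drift $\delta$.*

*Proof.* For (a), take any sequence of instances and pass to a subsequence along which $\nu_T\to\nu\in\mathcal K$. On each window, $W(\nu_t,\nu_T)\le L\lambda\delta\to0$. By compactness, $W$ and total variation give the same topology on $\mathcal K$. Thus Example 1 and Theorem 1 apply, with $\nu^\star=\nu$.

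For (b), the noisy laws have densities supported in a fixed compact set, with a common bound on their variation. They therefore lie in a set of densities that is compact in $L^1$. Adding the noise does not increase the drift, and it moves each law by at most $\rho$. Now apply (a). ∎

Part (a) covers, for example, densities with a common Hölder bound. In part (b), letting $\rho\to0$ sufficiently slowly gives uniform consistency with no assumption on the shape of the distributions.

## 6 Comparison with Weighting by Age

### 6.1 Can Tuning Make WPF as Accurate as a Rolling Window?

Let $C_1,C_2\subset\mathbb R^m$ be translates of a cube of diameter $b=1/20$, at distance $1/2$ from each other. Put $T=\lceil\delta^{-2}\rceil$, and take independent observations with laws

$$
\nu_t=\pi_t\operatorname{Unif}(C_1)+(1-\pi_t)\operatorname{Unif}(C_2),\qquad \pi_t=\max\{0,\tfrac12-(T-t)\delta\}. \tag{17}
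$$

These have drift $\delta$. We will show that a small penalty concentrates the estimate on too few atoms, while a large penalty makes its weights lag. Constants in this subsection depend only on $m$ and the norm, and $\theta=1/(m+1)$.

We use the network of [3] on a set $S$ of periods. Each observation is represented by an arc with flow $p_t$ and reward $\log p_t$. Flow from observation $s$ to a later observation $t$ costs $\lambda d(\xi_s,\xi_t)$ per unit. Arcs from the source and to the sink are free, and we add a free *idle* arc directly from source to sink. Let $V(S;M)$ be the greatest net reward for a flow of value $M>0$, so that $V(S;1)=V(S)$.

The function $V(S;\cdot)$ is concave and nondecreasing. Moreover, $V(S;M)-|S|\log M$ is the value of a unit flow with penalty $\lambda M$, so it is convex and nonincreasing. Hence $V(S;\cdot)$ is differentiable, and its derivative $\mu(S;M)$ satisfies

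$$
0\le\mu(S;M)\le\frac{|S|}M,\qquad |\mu(S;M)-\mu(S;M')|\le|S|\Big|\frac1M-\frac1{M'}\Big|. \tag{18}
$$

The next lemma is a standard type of exchange argument; a similar one appears in the proof of [3, Theorem 2]. A flow *with withdrawals* loses specified nonnegative amounts immediately after observations.

**Lemma 3.** *Let $x$ be a flow with finite reward that delivers $M$ to the sink, and let $0<z<M$.*

*(a) If $x$ has no withdrawals, it can be changed to deliver $M+z$, without decreasing any source or sink arc, while gaining at least $V(S;M+z)-V(S;M)$.*

*(b) It can be changed to deliver $M-z$, keeping any withdrawals and without increasing any source or sink arc, while losing at most $V(S;M)-V(S;M-z)$.*

*Proof.* Let $x'$ be optimal for the new value, without withdrawals. Decompose $x'-x$ in case (a), or $x-x'$ in case (b), into simple paths and cycles that agree with its sign on every arc [1]. The paths from source to sink have total weight $z$, and each uses one source arc and one sink arc in the forward direction. Let $y$ be their sum in case (a), and its negative in case (b).

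On every arc, $x+y$ and $x'-y$ lie between $x$ and $x'$ and have the same sum as they do. The reward $F$ is separable and concave, so

$$
F(x+y)-F(x)\ge F(x')-F(x'-y)\ge F(x')-V(S;M).
$$

The last step holds because $x'-y$ is a flow of value $M$ without withdrawals. Thus $x+y$ is the required flow. ∎

**Lemma 4.** *There is a constant $c_0>0$ such that, for each $\lambda\ge1$, some $c_\lambda\in[c_0,2]$ has the following property. If $S$ indexes $N$ i.i.d. uniform points in $C_1$ or in $C_2$, then $\bar\mu_N=\mathbb E\mu(S;1/2)$ satisfies*

$$
\bar\mu_N\ge c_0N,\qquad|\bar\mu_N-c_\lambda N|\le\lambda b.
$$

*For large $T$ and $N\le T$, we also have $|\mu(S;1/2)-\bar\mu_N|\le CN^{3/4}\log^2T$ with probability at least $1-T^{-2}$.*

*Proof.* By Lemma 1(b), $V(S;1/2)\le V(S)\le G(S;N)$. Proposition 1 therefore gives

$$
\mathbb EV(S;1/2)\le N\big(\log(N^{-1}+\lambda^{\theta-1})+C\big).
$$

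For $M\ge1$, consider two flows. The first divides $M$ equally among singleton paths. For the second, put $r=(\lambda M)^{-\theta}$, divide the cube into $\lceil1/r\rceil^m$ equal subcubes, and divide $M$ equally among them. Each share visits all observations in its subcube, at a cost of at most $\lambda Mr^{m+1}=1$ per observation. The better of these flows gives

$$
V(S;M)\ge N\big(\theta\log M+\log(N^{-1}+\lambda^{\theta-1})-C\big).
$$

Taking $M$ to be a large constant and using concavity proves $\bar\mu_N\ge c_0N$.

Next split $S$ into consecutive parts $S'$ and $S''$, and cut an optimal flow at their boundary. An empty half of a path becomes idle mass, placed at the adjacent end of the other half. Apply Lemma 3 to both halves. Each of the two measures at the boundary gains, or loses, a measure of mass $z$ inside the cube. By duality, their Wasserstein distance increases by at most $zb$. Rejoining the halves gives

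$$
V(S;M\pm z)-V(S;M)\ge\sum_{U\in\{S',S''\}}\big(V(U;M\pm z)-V(U;M)\big)-\lambda zb.
$$

Letting $z\to0$ shows that $|\bar\mu_{N+N'}-\bar\mu_N-\bar\mu_{N'}|\le\lambda b$. Thus $\bar\mu_N+\lambda b$ is subadditive and $\bar\mu_N-\lambda b$ is superadditive. Fekete's lemma gives the second bound, with $c_\lambda=\lim\bar\mu_N/N$. This limit is at most $2$ by (18).

Finally, by Lemma 2, changing one observation changes $V(S;M)$ by at most $2(1+\log N)$. Put $z=N^{-1/4}$. By McDiarmid's inequality, both $V(S;1/2)$ and $V(S;1/2+z)$ are within $\sqrt N\log^2T$ of their means with the stated probability. By (18), their difference quotient is within $4Nz$ of $\mu(S;1/2)$. This proves the last bound. ∎

**Theorem 2.** *For the observations (17), all sufficiently small $\delta$, and every $\lambda>0$,*

$$
\mathbb EW(\widehat P_T,\nu_T)\ge c\,(1+\lambda)^{-1/(m+1)}. \tag{19}
$$

*If $\lambda\ge\delta^{-5/8}$, then also*

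$$
\mathbb EW(\widehat P_T,\nu_T)\ge c\min\{1,\sqrt{\lambda\delta}\}. \tag{20}
$$

*Proof.* Represent $\widehat P_T$ by an optimal path flow, using Lemma 1(c).

*The lag bound (20).* Put $M=\widehat P_T(C_1)$ and $e=|M-1/2|$, so that $W(\widehat P_T,\nu_T)\ge e/2$. It suffices to show that, with high probability, $e\le c_0/32$ implies $e\ge c\sqrt{\lambda\delta}$. Assume that $e\le c_0/32$.

Let $u$ be the last period at which a used path leaves an observation in $C_2$ for an observation in $C_1$. Put $u=0$ if there is none. Let $S_i$ index the observations in $C_i$ after period $u$. We claim that

$$
\mu(S_1;M)-\mu(S_2;1-M)\ge\begin{cases}\lambda(1/2-2b)&\text{if }u>0,\\0&\text{if }u=0.\end{cases} \tag{21}
$$

Cut the flow after period $u$. What remains of each used path is a run in $S_1$ followed by a run in $S_2$, either of which may be empty. If both are empty, regard the path as idle at its final position. We obtain a flow on $S_1$ delivering $M$, with withdrawals where paths leave for $C_2$. We also obtain a flow on $S_2$ delivering $1-M$, in which these arrivals count as source flow.

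For small $z$, apply Lemma 3(b) to the first flow and Lemma 3(a) to the second. The withdrawals are unchanged and the source flows into $S_2$ do not decrease, so all steps from $S_1$ to $S_2$ can be retained. The starting distribution after the cut loses mass $z$ in $C_1$ and gains mass $z$ in $C_2$.

If $u=0$, this change is free. If $u>0$, the original flow carries positive mass across the cut from $\xi_u\in C_2$ to $C_1$. Keeping mass $z$ at $\xi_u$ saves at least $\lambda z/2$. Rearranging within the two cubes to match the new starting distribution then costs at most $2\lambda zb$. Optimality, followed by $z\to0$, proves (21).

Conditionally on which cube each observation belongs to, the points in each cube are i.i.d. uniform. So, with high probability, the last bound in Lemma 4 holds for the most recent $N$ observations in each cube, simultaneously for all $N$. By Hoeffding's inequality, we may also assume that, for every $j\le T$, the last $j$ periods contain at least

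$$
\tfrac j2\min\{1,2\delta j\}-1-\sqrt j\log T
$$

more observations in $C_2$ than in $C_1$. By (18), replacing $M$ or $1-M$ by $1/2$ changes $\mu(S_i;\cdot)$ by at most $8e|S_i|$.

If $u=0$, then $|S_1|\le1/\delta$, so $\mu(S_1;M)\le4/\delta$. But $\mu(S_2;1-M)\ge(c_0-8e-o(1))|S_2|$, which has order $\delta^{-2}$. This contradicts (21).

Hence $u>0$. With $j=T-u$, (21) and Lemma 4 give

$$
\tfrac3{10}\lambda=\lambda(\tfrac12-4b)\le8ej+Cj^{3/4}\log^2T-\tfrac{c_0}2\,j\min\{1,2\delta j\}.
$$

For small $\delta$, the right-hand side is negative when $j\ge1/(2\delta)$. Maximizing over smaller $j$ gives

$$
\lambda\le C\big(e^2/\delta+\delta^{-3/5}\log^4T\big).
$$

The last term is $o(\lambda)$, because $\lambda\ge\delta^{-5/8}$. Thus $e^2\ge c\lambda\delta$, proving (20).

*The bound (19).* Put $n=\lceil\lambda^{1-\theta}\rceil$. If $n>T$, then (20) already gives a constant lower bound. Otherwise let $I$ be the last $n$ periods, and put $\rho=c_1n^{-1/m}$ for a small constant $c_1$. Call $t\in I$ *isolated* if no other observation from $I$ is within distance $\rho$ of $\xi_t$. The densities are bounded, so $c_1$ can be chosen to make each period isolated with probability at least $3/4$. With probability at least $1/2$, there are then at least $n/2$ isolated periods. We work on this event.

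Comparing a used path with its truncation before $I$ in (5) gives $\lambda D(\gamma\cap I)\le w(\gamma\cap I)$. If the truncation is empty, this follows from $\mu>0$. Averaging over the flow shows that the mean of $D(\gamma\cap I)$ is at most $n/\lambda$. A path through $i$ isolated periods has length at least $(i-1)\rho$ within $I$. Hence, for $\lambda\ge1$,

$$
\sum_{t\text{ isolated}}p_t\le1+\frac n{\lambda\rho}\le C.
$$

For $\lambda<1$ the sum is at most $1$, since $n=1$. Thus at least $n/4$ isolated periods have $w_t\ge cn$.

Fix such a period $t$. If a used path $\gamma$ ends before $I$, appending $t$ in (5) gives

$$
d(\xi_\gamma,\xi_t)\ge w_t/\lambda\ge cn^{-1/m}.
$$

A used path that ends within $I$ ends either at $\xi_t$ or at distance at least $\rho$ from it. So there are at least $n/4$ disjoint open balls of radius $r=c'n^{-1/m}$, centred in the cubes, in which $\widehat P_T$ has no mass except at the centres. In each ball, the points at distance between $r/3$ and $2r/3$ from the centre have $\nu_T$-mass at least $cr^m$. They are all at least $r/3$ from the support of $\widehat P_T$. Therefore $W(\widehat P_T,\nu_T)\ge cnr^{m+1}\ge cn^{-1/m}$, proving (19). ∎

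Together with Corollary 1, this shows that WPF is consistent for (17) if and only if $\lambda\to\infty$ and $\lambda\delta\to0$.

To compare rates, use (19) below and (20) above the threshold $\lambda=\delta^{-\alpha}$, where $\alpha=\max\{5/8,(m+1)/(m+3)\}$. On the other hand, coupling with an i.i.d. sample [11, Lemma 1] bounds the expected error of a window of $s$ periods by $s\delta$ plus the i.i.d. error. By [8, Theorem 1], the latter is $O(s^{-1/2})$ for $m=1$, $O(s^{-1/2}\log(1+s))$ for $m=2$, and $O(s^{-1/m})$ for $m\ge3$. This gives the following expected errors.

| Dimension | Tuned rolling window, any sequence with drift $\delta$ | WPF on (17), every $\lambda$ |
|---|---|---|
| $m=1$ | $O(\delta^{1/3})$ | at least $c\,\delta^{5/16}$ |
| $m=2$ | $O(\delta^{1/3}\log(1/\delta))$ | at least $c\,\delta^{5/24}$ |
| $m\ge3$ | $O(\delta^{1/(m+1)})$ | at least $c\,\delta^{1/(m+3)}$ |

### 6.2 Moving Modes

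The experiments in [3] favour WPF when several modes move and keep their weights. We prove such an advantage when the modes are atoms.

**Proposition 5.** *Fix finitely many, and at least two, disjoint segments $\{x_i+sv_i:0\le s\le1\}$ in $\Xi$ with a common length $v>0$. Fix positive weights $\pi_i$ summing to $1$. Let the observations be independent, with laws $\nu_t=\sum_i\pi_i\mathbb 1_{x_i+(t/T)v_i}$. With $\lambda=T^{3/4}$,*

$$
\mathbb EW(\widehat P_T,\nu_T)=O(T^{-1/2}).
$$

*In contrast, every deterministic probability vector $(q_t)$ has $\mathbb EW(\sum_tq_t\mathbb 1_{\xi_t},\nu_T)\ge cT^{-1/3}$.*

*Proof.* Let $g>0$ be the least distance between the segments. Outside an event of probability $O(T^{-2})$, the count of each mode in each interval is within $C\sqrt{T\log T}$ of its mean, and each interval of $C\log T$ periods contains every mode.

Let $\gamma_i$ be the path through all $N_i$ observations of mode $i$. Then $\lambda D(\gamma_i)=\lambda v+o(1)$. Give $\gamma_i$ mass $M_i=N_i/(\mu+\lambda D(\gamma_i))$, choosing $\mu$ so that the masses sum to $1$. This gives $\mu=T-\lambda v+o(1)$ and $M_i=N_i/T+o(1/T)$. Each $\gamma_i$ attains equality in (5).

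A proper subpath of $\gamma_i$ can be enlarged by one observation, gaining a price of at least $1$ at a cost of $o(1)$. So it satisfies (5) strictly. A run within one mode, from period $s$ to period $t$, has price minus cost at most

$$
(t-s)(1-\lambda v/T)+C\sqrt{T\log T}.
$$

A path with $r\ge2$ runs therefore has price minus cost at most

$$
T-\lambda v+Cr\sqrt{T\log T}-(r-1)\lambda g<\mu
$$

for large $T$. By Lemma 1(c), $\widehat P_T$ puts mass $M_i$ on the last observation of mode $i$. Its error is at most $\sum_i|N_i/T-\pi_i|+O(T^{-1}\log T)$, which proves the upper bound.

For the lower bound, let $a=\sum_tq_t(T-t)$ be the mean age. Measuring distances to the support of $\nu_T$ shows that the error is at least $\min\{g,v\}\,a/T$. The error is also at least $g|X|$, where $X$ is the weight placed on the first segment minus $\pi_1$. Independence gives $\mathbb EX^2=\pi_1(1-\pi_1)\sum q_t^2$ and $\mathbb EX^4\le C(\mathbb EX^2)^2$. By Hölder's inequality, $\mathbb E|X|\ge c(\sum q_t^2)^{1/2}$.

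At least half the weight lies on at most $2a+1$ periods, so $\sum q_t^2\ge1/(8a+4)$. The expected error is therefore at least $c\max\{a/T,(a+1)^{-1/2}\}$, which is at least a constant multiple of $T^{-1/3}$. ∎

## 7 Discussion

Anderson and Keehan observed that WPF gives extra mass to outliers. Theorem 1 gives an exact large-sample form of this effect. A part of the distribution receives weight $1$ if it is atomic, or if its observations are too far apart for transport to be worthwhile. Otherwise a part of dimension $k$ receives weight $1/(k+1)$. With $\lambda=T^\alpha$, the weights return to $1$ one at a time, from the highest dimension to the lowest, as $\alpha$ passes $1+1/m,\dots,3/2,2$. Away from these thresholds, variation of the density within one dimension causes no bias.

This matters for data such as intermittent demand or sales censored at a capacity, where several dimensions occur together. Adding noise, as in Corollary 1(b), removes the bias in the limit and leaves the form of the network problem unchanged.

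Several questions remain. Theorem 1 does not cover the thresholds $\lambda\asymp T^{1+1/k}$, fractal distributions, or unbounded supports, and it gives no rate. We do not know whether the lower bounds in Theorem 2 are attained. Those bounds allow $\lambda$ to depend on the true distributions, but not on the realised sample.
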